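\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wh}{\widehat}

\title{Beyond double robustness for continuous treatments:\\ exact orders of robustness in dose-response estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the outcome regression and the generalized propensity score are learned with errors $\varepsilon$ and $\delta$, doubly robust estimators of a dose-response curve have bias of order $\varepsilon\delta$. This paper determines when that product can be beaten, and by how much. The dose follows an analytic parametric density whose parameters are arbitrary functions of the covariates. Under additive confounding, a component of the curve costs exactly $\varepsilon\delta^k$ in the minimax sense, where $k$ is the least order of a differential operator that has the propensity score as an eigenfunction and the component as its eigenvalue. Among one-parameter dose models, the product rate is therefore optimal precisely for exponential families. Under the normal model it is needed only for the slope: curvature costs $\varepsilon\delta^2$, the cubic term $\varepsilon\delta^3$, and so on. For this model we also find the minimax rate under unrestricted effect modification. Under symmetric non-normal dose noise, even of unknown shape, any polynomial rate for $\delta$ allows the whole curve of treatment effects to be estimated at the rate of a randomized trial.
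\end{abstract}

\section{Introduction}

An observational study of a continuous treatment records independent copies of $Z=(Y,D,X)$, consisting of an outcome, a dose and baseline covariates. Its aim is the dose-response function, the mean outcome that would be seen if every unit received a given dose. Adjustment for confounding rests on an outcome regression (OR) or on the generalized propensity score (GPS), which is the density of the dose given the covariates \citep{HI}. The GPS is usually obtained by choosing a parametric density, most often the normal, and regressing its parameters on $X$.

Doubly robust (DR) estimators use both models. If these are fitted with errors $\varepsilon$ and $\delta$, a curve of smoothness $s$ can be estimated with error of order $\rho_n+\varepsilon\delta$ \citep{KMMS,BK}. Here
\[\rho_n=n^{-s/(2s+1)}\]
is the rate available in a randomized trial. When both models fit poorly, this bound says little.

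A simulation of \citet{GMS} suggests that more is true. They augment an OR with inverse GPS covariates for strata of the dose and fit a polynomial to the stratum estimates. To illustrate failure, they omit a confounder from both models. In five adjacent strata the resulting biases (their Table 1, estimator DR3) are
\begin{equation}\label{table}
0.736,\quad 0.400,\quad 0.086,\quad -0.237,\quad -0.550 .
\end{equation}
These numbers lie almost on a line. The slope of the curve is wrong, but its curvature has survived.

In this paper we show that each component of a dose-response curve has its own order of robustness, and we compute it. A function $T(d)$ of the dose has order at most $k$ if the dose model $\pi(d|w)$ satisfies
\begin{equation}\label{eigen}
T(d)\,\pi(d|w)=L\,\pi(d|w)
\end{equation}
for a differential operator $L$ of order at most $k$ in the parameter $w$. Under additive confounding, we prove that the curve, modulo its components of order below $k$, can be estimated with error $\rho_n+\varepsilon\delta^k$. No estimator does better if a component of order exactly $k$ exists. We then classify the dose models. Components of order one characterize exponential families. The only location models with a nonconstant component of finite order are the normal and a family built from gamma functions. For the normal model we remove additivity and find the minimax rate for every $L_r$ measure, $r\ge2$, of the error in the dose regression. None of the results assumes smoothness or sparsity in the covariates.

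Section two sets out the model. Section three constructs the estimator, proves the results and compares them with earlier work. Section four returns to \eqref{table}, and section five concludes.

\section{Potential outcomes, dose models and estimation errors}

Let $I$ be a compact interval of doses. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\dist$ refer to $L^2(I)$ with Lebesgue measure, and $\|\cdot\|$ also denotes operator norms. The $L_r$ norm of a random variable is $\|\cdot\|_r$. Put $m(d,x)=\E(Y|D=d,X=x)$. Under the usual consistency and unconfoundedness assumptions, the mean of the potential outcome $Y(d)$ is
\[\mu(d)=\E\,m(d,X),\]
and this is our target. We use the following conditions.

\begin{enumerate}[label=(C\arabic*)]
\item Given $X$, the dose has density $\pi(\cdot|g(X))$ on an open interval $\mathcal D\supset I$. The unknown function $g$ takes values in an open convex set $\mathcal W$ of finite dimension, and $\pi$ is positive and real analytic on $\mathcal D\times\mathcal W$. For each $k$, the dimension of
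\[S_k(w)=\operatorname{span}\{\partial_w^\alpha\pi(\cdot|w)/\pi(\cdot|w):|\alpha|\le k\}\]
does not depend on $w$.
\item Preliminary estimates $\wh m$ and $\wh g$, fitted on separate data by any method, are treated as fixed. The function $\wh m$ is bounded and $\wh g$ takes values in a compact set $J$. The function $g$ takes values in a compact convex set $J'\subset\mathcal W$ whose interior contains $J$. The law of $X$ is atomless. We write $W=\wh g(X)$ and $G=g(X)-W$.
\item There is a random variable $W'\in J'$ with $\E|W-W'|\le\delta$ whose law is at least a fixed positive multiple of Lebesgue measure on a fixed ball $J_0$.
\end{enumerate}
The dimension condition is automatic for exponential families and location families (Theorem \ref{class}). Condition (C3) asks that the covariates predict the dose to some extent; one may take $W'=g(X)$. It is not needed for the normal model.

The spaces that govern robustness are
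\[H_k=\bigcap_{w\in\mathcal W}S_k(w),\qquad k\ge0 .\]
They are nested and finite dimensional, and $H_0$ consists of the constants. Set $S_{-1}(w)=H_{-1}=\{0\}$. An analytic function is determined by its values on $I$, so we regard all of these as subspaces of $L^2(I)$. Let $\Pi_k(w)$ be the orthogonal projection on $S_k(w)$.

Only the part of the OR error that varies with the covariates matters. This is the function of the dose
\[F_x=m(\cdot,x)-\wh m(\cdot,x)-\E\{m(\cdot,X)-\wh m(\cdot,X)\}.\]
Fix $s>0$, $r\in[2,\infty]$, $\delta>0$ and $1\ge\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$ with $\varepsilon_0>0$. Let $\mathcal P$ be the set of laws with the given marginal for $X$ that satisfy (C1) and (C2), have $\mu$ in the unit H\"older ball of order $s$ on $I$, have $\operatorname{Var}(Y|D,X)\le1$ for $D\in I$, and obey
\begin{equation}\label{budget}
\|G\|_r\le\delta,\qquad \E\dist^2(F_X,H_{j-1})\le\varepsilon_j^2\quad(j\ge0).
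\end{equation}
Thus $\varepsilon_0$ bounds the whole error and $\varepsilon_1$ bounds the error in effect modification. The \emph{additive class} is the case $\varepsilon_0=\varepsilon$, $\varepsilon_1=0$. It arises when $m$ and $\wh m$ are each a function of $d$ plus a function of $x$, as in the simulations of \citet{GMS}.

We measure difficulty by the minimax radius
\[R_k=\inf\Big\{t:\text{some estimator has }\sup_{P\in\mathcal P}P\{\dist(\wh\mu-\mu,H_{k-1})>t\}\le\tfrac14\Big\}.\]
In particular $R_1$ concerns the curve up to an additive constant, that is, the average treatment effects $\mu(d)-\mu(d')$.

Throughout, $n\ge n_0$ and $\delta\le\delta_0$. These thresholds, and the constants in $\lesssim$, $\asymp$ and $O$, depend only on the dose model, the sets and bounds in (C1)--(C3), $s$, $r$ and a fixed integer $K\ge1$. Statements in $O_P$ are uniform over $\mathcal P$, $\delta$ and the $\varepsilon_j$.

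\begin{Lem}[Structure of the spaces]\label{structure}
\begin{enumerate}[label=(\alph*)]
\item $\Pi_k(w)$ is an integral operator whose kernel is analytic in $(d,d',w)$.
\item $T\in H_k$ if and only if \eqref{eigen} holds for an operator $L=\sum_{|\alpha|\le k}c_\alpha(w)\partial_w^\alpha$ with smooth coefficients. In that case $T\cdot S_l(w)\subset S_{k+l}(w)$. In particular $H_k\cdot H_l\subset H_{k+l}$.
\item Under (C3), $\E\|v-\Pi_k(W)v\|^2\gtrsim\|v\|^2$ for all $v\perp H_k$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Generators that form a basis of $S_k(w)$ at one point remain independent nearby. They remain a basis because the dimension is constant. If $B(d,w)$ is the vector of these generators and $\Sigma(w)$ is their Gram matrix, the kernel is $B(d,w)^{\sf T}\Sigma(w)^{-1}B(d',w)$.

(b) The coordinates of $T\in H_k$ in such a local basis are smooth in $w$, and a partition of unity joins them into one operator $L$. The converse is immediate. Differentiating \eqref{eigen} gives $T\partial_w^\alpha\pi=\partial_w^\alpha L\pi$, which proves the inclusions.

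(c) Let $A$ be the average of $1-\Pi_k(w)$ over $J_0$. It is self-adjoint and nonnegative, and by (a) it is the identity minus a compact operator. Hence it is bounded below on the orthogonal complement of its kernel. If $Av=0$, the analytic function $w\mapsto\|v-\Pi_k(w)v\|^2$ vanishes on $J_0$, and so on $\mathcal W$. The kernel is therefore $H_k$, and the claim holds with $W'$ in place of $W$. Since $\Pi_k$ is Lipschitz on $J'$, passing to $W$ costs $O(\delta)\|v\|^2$.
\end{proof}

\section{Higher-order robust estimation for continuous treatments}

Like \citet{GMS}, we make the outcome residuals orthogonal to inverse GPS covariates built on strata of the dose. Before doing so we remove derivatives of the GPS from those covariates. The number removed depends on which component of the curve the covariate serves.

\subsection{Estimating equations and the exact order of robustness}

Divide the data into two halves. At the cost of a constant, we write $n$ for the size of each. The steps are as follows.

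\begin{enumerate}[label=(\roman*)]
\item From the first half, form $\wh f(d,x)=\wh m(d,x)-n^{-1}\sum_i\wh m(d,X_i)$.
\item Cut $I$ into $Q=\lceil n^{1/(2s+1)}\rceil$ equal strata. Let $\mathcal B$ be the space of functions that are polynomials of degree at most $\max(\lceil s\rceil,K)$ on each stratum.
\item Define mutually orthogonal spaces, some of which may be zero, by
\[V_k=H_k\cap H_{k-1}^\perp\quad(0\le k<K),\qquad V_K=\mathcal B\cap H_{K-1}^\perp ,\]
and let $\mathcal V$ be their sum.
\item For $v\in V_k$ define the covariate
\[h_v=1\{D\in I\}\,\frac{\{v-\Pi_{k-1}(W)v\}(D)}{\pi(D|W)},\]
and extend linearly to $v\in\mathcal V$.
\item From the second half, let $\wh\mu\in\mathcal V$ solve the linear system
\begin{equation}\label{ee}
\sum_{i=1}^n h_{v,i}\,\{Y_i-\wh f(D_i,X_i)-\wh\mu(D_i)\}=0\qquad\text{for all }v\in\mathcal V .
\end{equation}
Put $\wh\mu=0$ if the system is singular.
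\end{enumerate}
The estimator does not use $\delta$, the $\varepsilon_j$ or the law of $X$.

Let $\Lambda$ be the ratio of the true GPS to the working GPS, viewed as a random function on $I$. Here $\Lambda(d)=\pi(d|g(X))/\pi(d|W)$. Define an operator $\Gamma$ on $\mathcal V$ and a vector $\beta\in\mathcal V$ by requiring, for $v\in V_k$ and $u\in\mathcal V$, that
\begin{equation}\label{gb}
\begin{aligned}
\langle v,\Gamma u\rangle&=\E\{h_vu(D)\}=\E\langle v-\Pi_{k-1}(W)v,\ \Lambda u\rangle,\\
\langle v,\beta\rangle&=\E\{h_vF_X(D)\}=\E\langle v-\Pi_{k-1}(W)v,\ \Lambda F_X\rangle .
\end{aligned}
\end{equation}
Both have bounded norm. Write $\Gamma_{kj}:V_j\to V_k$ and $\beta_k\in V_k$ for their blocks. The next lemma keeps the large errors in low-order components from contaminating the high-order ones.

\begin{Lem}[Propagation of errors]\label{upper}
Let $\omega_0,\dots,\omega_K\in(0,1]$. Suppose that $\Gamma=\Gamma^\circ+O(\rho_n)$ and $\beta=\beta^\circ+O(\rho_n)$, where for all $k$ and all $j<k$
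\[\|(\Gamma^\circ_{kk})^{-1}\|\lesssim1,\quad
\|\Gamma^\circ_{kj}\|\lesssim\min\Big(\delta,\frac{\omega_k}{\omega_j}\Big),\quad
\|\Gamma^\circ_{jk}\|\lesssim\delta\,\frac{\omega_j}{\omega_k},\quad
\|\beta^\circ_k\|\lesssim\omega_k .\]
Then $\dist(\wh\mu-\mu,H_{k-1})=O_P(\rho_n+\max_{l\ge k}\omega_l)$ for $0\le k\le K$.
\end{Lem}

\begin{proof}
\emph{Population bias.} Up to $O(\delta)$, the bounded operator $\Gamma^\circ$ is block upper triangular with boundedly invertible diagonal blocks. Hence $\Gamma^\circ$ and $\Gamma$ have bounded inverses, and $\Gamma^{-1}\beta=(\Gamma^\circ)^{-1}\beta^\circ+O(\rho_n)$. Let $\Omega$ multiply $V_k$ by $\omega_k$. Then $\Omega^{-1}\Gamma^\circ\Omega$ is bounded and, up to $O(\delta)$, block \emph{lower} triangular with the same diagonal. Its inverse is also bounded, and so is $\Omega^{-1}\beta^\circ$. It follows that
\begin{equation}\label{popbias}
\|(\Gamma^{-1}\beta)_k\|\lesssim\omega_k+\rho_n .
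\end{equation}

\emph{Approximation.} Let $P_H$ and $P_{\mathcal B}$ be the projections on $H_{K-1}$ and $\mathcal B$. The function $\nu=\mu-P_H\mu$ has bounded H\"older norm, so $\|\nu-P_{\mathcal B}\nu\|\lesssim Q^{-s}$ and hence $\|P_HP_{\mathcal B}\nu\|\lesssim Q^{-s}$. For large $Q$, the restriction of $P_HP_{\mathcal B}$ to $H_{K-1}$ is within $1/2$ of the identity. So there is $u\in H_{K-1}$ with $\|u\|\lesssim Q^{-s}$ and $P_HP_{\mathcal B}(\nu-u)=0$. Then $\mu^*=P_H\mu+P_{\mathcal B}(\nu-u)$ lies in $\mathcal V$ and $\|\mu-\mu^*\|\lesssim\rho_n$.

\emph{Sampling error.} Take an orthonormal basis of $\mathcal V$. Let $b$ be the vector of its values at $D$, set to zero if $D\notin I$, and let $h$ be the vector of the corresponding covariates. Every $v\in V_k$ has $\sup_I|v|\lesssim Q^{1/2}\|v\|$. The projections have bounded kernels, and both propensity scores are bounded above and below on $I$. Therefore $|b|^2+|h|^2\lesssim Q$ and $\|\E bb^{\sf T}\|+\|\E hh^{\sf T}\|\lesssim1$.

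The matrix Bernstein inequality \citep[Theorem 1.6]{Tropp} applies to an average of $n$ independent centred $N\times N$ matrices with norms at most $a$ and both second moment matrices of norm at most $a$. It bounds the probability that the norm of the average exceeds $t\le1$ by $2N\exp\{-3nt^2/(8a)\}$. Here $N$ and $a$ are $O(Q)$, so $\wh\Gamma=n^{-1}\sum_ih_ib_i^{\sf T}$ satisfies $\|\wh\Gamma-\Gamma\|=o_P(1)$.

Put $\mu^\dagger=\mu^*+\Gamma^{-1}\beta$. By \eqref{ee},
\[\wh\Gamma(\wh\mu-\mu^\dagger)=n^{-1}\sum_ih_i\{Y_i-\wh f(D_i,X_i)-\mu^\dagger(D_i)\}.\]
Now $m(\cdot,x)-\wh f(\cdot,x)=\mu+F_x+e$, where $e$ is the sampling error of the average in step (i). It is bounded and has $\|e\|=O_P(n^{-1/2})$. Given the first half of the data, the right side has mean $\E\{h\,(\mu-\mu^*+e)(D)\}$, of norm $O(\rho_n+\|e\|)$. The residual has bounded second moment on $\{D\in I\}$, so the trace of the covariance matrix is $O(Q/n)=O(\rho_n^2)$. Thus $\|\wh\mu-\mu-\Gamma^{-1}\beta\|=O_P(\rho_n)$. Finally $V_0\oplus\dots\oplus V_{k-1}=H_{k-1}$, and \eqref{popbias} gives the result.
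\end{proof}

For lower bounds we use the fact that an error which oscillates fast enough in $x$ behaves like an unmeasured confounder.

\begin{Lem}[Indistinguishable curves]\label{lower}
Let $0\le j<k$ and fix $b\in H_j$. There is $c>0$ with the following property. Let $U$ be uniform on $[0,1]$ and independent of $X$. In an auxiliary experiment, let $D$ have density $\pi(\cdot|g^\circ)$ given $(X,U)$, where $g^\circ=g^\circ(X,U)\in J'$ and $\|g^\circ-W\|_r\le\delta/20$. Suppose that $A=A(X,U)$ satisfies
\[\E(A^2|X)\le c\,\varepsilon_j^2,\qquad \E(A|D,X)=t(D),\]
and that $bt$ lies in the unit H\"older ball. Then $R_k\ge\dist(bt,H_{k-1})/2$.
\end{Lem}

\begin{proof}
Cut the covariate space into $N$ cells of equal probability. Attach an independent uniform label to each cell, and let $u(x)$ be the label of the cell containing $x$. Given the labels, we define two laws. Both have $g(x)=g^\circ(x,u(x))$. With $f=\wh m-\E\,\wh m(\cdot,X)$, their outcomes are
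\[Y=f(D,X)+b(D)A(X,u(X))\qquad\text{and}\qquad Y=f(D,X)+b(D)A(X,U').\]
Here $U'$ is drawn afresh from the conditional law of $U$ given $(D,X)$ in the auxiliary experiment.

Under the first law, $\mu=\bar Ab\in H_{k-1}$ and $F_x=\{A(x,u(x))-\bar A\}b$, where $\bar A$ is the mean of $A(X,u(X))$. The constraints \eqref{budget} with index above $j$ hold because $b\in H_j$. Under the second law, $\mu=bt$ and $F_x=0$. Its conditional variance is $O(c)$ for $D\in I$, because $\pi$ is bounded above and below on $I\times J'$. For small $c$, Markov's inequality over the labels shows that each law belongs to $\mathcal P$ with probability at least $9/10$.

Average each sampling distribution over the labels. If the sampled covariates fall in distinct cells, their labels are independent, and $(X,D,U)$ and $(X,D,U')$ have the same law in the auxiliary experiment. The two mixtures therefore agree on this event, and their total variation distance tends to zero as $N\to\infty$.

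Suppose an estimator achieved a radius $a<\dist(bt,H_{k-1})/2$. The events $\{\dist(\wh\mu,H_{k-1})\le a\}$ and $\{\dist(\wh\mu-bt,H_{k-1})\le a\}$ are disjoint. They would have probability at least $\frac9{10}\cdot\frac34>\frac12$ under the first and second mixtures respectively, which is impossible for large $N$.
\end{proof}

\begin{Thm}[The exact order of robustness]\label{main}
Assume (C1)--(C3) and $r\ge2K$, and consider the additive class. For every $k=1,\dots,K$,
\[\dist(\wh\mu-\mu,H_{k-1})=O_P(\rho_n+\varepsilon\delta^k).\]
If $H_k\ne H_{k-1}$, this is the minimax rate: $R_k\asymp\rho_n+\varepsilon\delta^k$.
\end{Thm}

\begin{proof}
\emph{Upper bound.} By Taylor's theorem in $w$, for each $0\le l\le K$ the function $\Lambda$ is within $O(|G|^l)$ of an element of $S_{l-1}(W)$, uniformly on $I$. Also $\Lambda=1+O(|G|)$.

Let $v\in V_k$ and $u\in V_j$ with $j<k$, and take $l=k-j$. Since $u\in H_j$, Lemma \ref{structure}(b) gives $u\cdot S_{k-j-1}(W)\subset S_{k-1}(W)$. This space is orthogonal to $v-\Pi_{k-1}(W)v$. Only the Taylor remainder contributes to \eqref{gb}, so
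\[\|\Gamma_{kj}\|\lesssim\E|G|^{k-j}\le\delta^{k-j}.\]
In the additive class $F_X$ is constant in $d$. Taking $l=k$ gives
\[\|\beta_k\|\lesssim\E(\|F_X\|\,|G|^k)\le\varepsilon\delta^k .\]
For $v\in V_k$, Lemma \ref{structure}(c) gives
\[\langle v,\Gamma v\rangle=\E\|v-\Pi_{k-1}(W)v\|^2+O(\delta)\|v\|^2\gtrsim\|v\|^2 .\]
The remaining blocks are bounded. Lemma \ref{upper} applies with $\omega_k=\varepsilon\delta^k$.

\emph{The term $\varepsilon\delta^k$.} Take $T\in H_k\setminus H_{k-1}$, with operator $L$ and formal adjoint $L^*$. Let $q_w$ be the density proportional to $\{1-|20(z-w)/\delta|^2\}_+^{2k}$ in $z$. Its derivatives of order below $k$ vanish on the boundary of its support, and $\int(\partial^\alpha q_w)^2/q_w\lesssim\delta^{-2|\alpha|}$ for $|\alpha|\le k$. Given $X$, draw $g^\circ$ from $q_W$ and put
\[A=a\,(L^*q_W)(g^\circ)/q_W(g^\circ).\]
Then $\E(A^2|X)\lesssim a^2\delta^{-2k}$. Integration by parts and \eqref{eigen} give the exact identity
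\begin{equation}\label{parts}
\E(A|D=d,X)=a\,\frac{\int\pi(d|z)\,L^*q_W(z)\,dz}{\int\pi(d|z)\,q_W(z)\,dz}=a\,T(d).
\end{equation}
Let $a$ be a small multiple of $\varepsilon\delta^k$. Lemma \ref{lower} with $j=0$ and $b=1$ gives $R_k\gtrsim\varepsilon\delta^k$.

\emph{The term $\rho_n$.} The submodel with $g=\wh g$, $F_x=0$ and standard normal errors is ordinary nonparametric regression, with a known design density bounded above and below on $I$. The classical bound from Fano's inequality states that, for some $c>0$, every estimator has $L^2$ error at least $c\rho_n$ with probability at least $1/2$ for some $\mu$ in the ball \citep[Chapter 2]{Tsy}. In this submodel the projection of $\mu$ on $H_{k-1}$ is estimable with error $O_P(n^{-1/2})$ by inverse weighting. Hence $R_k\gtrsim\rho_n$.
\end{proof}

If $H_k=H_{k-1}$ then $R_k=R_{k+1}$. For large enough $r$, the theorem therefore gives the exponent of $\delta$ in every $R_k$: it is the first index $j\ge k$ at which the chain $H_0\subset H_1\subset\cdots$ grows. If the chain does not grow again, every exponent is attainable.

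\subsection{Classification of dose models}

Call the law of $\eta$ \emph{exceptional} if it is normal, or if
\begin{equation}\label{gamma}
\E\,e^{zc\eta}=b^z\prod_{l=1}^j\frac{\Gamma(a_l+z)}{\Gamma(a_l)}\qquad(z\ge0)
\end{equation}
for some real $c\ne0$, some $b>0$, $j\ge1$ and $a_1,\dots,a_j\in\mathbb C\setminus(-\infty,0]$. In \eqref{gamma}, $\Gamma$ is Euler's function. When the $a_l$ are positive, the formula says that $e^{c\eta}$ is a product of $j$ independent gamma variables; see \citet{Janson} for such laws. The logarithms of gamma and Weibull variables are examples.

\begin{Thm}[Dose models with components of finite order]\label{class}
\begin{enumerate}[label=(\alph*)]
\item For an exponential family with natural parameter $w$ and sufficient statistic $T$, the space $S_k(w)=H_k$ consists of the polynomials in $T$ of degree at most $k$. Conversely, if $w$ is scalar and $H_1\ne H_0$, the dose model is an exponential family.
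\item Let $\pi(d|w)=p(d-w)$, where $p$ is a positive analytic density on $\R$. Then $\dim S_k(w)=k+1$. Some $H_k$ contains a nonconstant function if and only if $p$ is exceptional. The normal laws are the only symmetric exceptional densities of this kind.
\end{enumerate}
\end{Thm}

\begin{proof}
(a) The ratio $\partial_w^\alpha\pi/\pi$ is $T^\alpha$ plus monomials of lower degree, which proves the first claim. For the converse, let $T=c_0(w)+c_1(w)\partial_w\log\pi$ be nonconstant. Then $c_1$ never vanishes, and integration in $w$ gives $\log\pi(d|w)=a(w)T(d)+b(w)+c(d)$.

(b) Let $\eta$ have density $p$ and characteristic function $\psi$. If $P(\partial)p=0$ for a polynomial $P$, then $P(-it)\psi(t)=0$ and so $P=0$. This gives the dimension. It also shows that the operator in \eqref{eigen} is unique.

Suppose $H_k\ne H_0$, and allow complex linear combinations. The space $H_k$ is finite dimensional and invariant under translation, so it is closed under differentiation. If differentiation is nilpotent on it, it contains the function $d$. Otherwise it contains $e^{cd}$ for some complex $c\ne0$.

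In the first case, \eqref{eigen} at $w=0$ reads $d\,p(d)=P(\partial)p(d)$. Taking Fourier transforms of tempered distributions gives $\psi'(t)=iP(-it)\psi(t)$, so $\psi$ is the exponential of a polynomial. By the theorem of \citet{Mar}, such a polynomial has degree at most two. Thus $p$ is normal.

In the second case,
\begin{equation}\label{expode}
e^{cd}p(d)=P(\partial)p(d),\qquad j=\deg P\ge1 .
\end{equation}
The operator of $e^{cd}$ is $e^{cw}P(-\partial_w)$. The operator of a product is the composition of the operators, so orders add, while the constant $1$ has order zero. Hence $e^{-cd}$ lies in no $H_l$. Since $e^{\bar cd}\in H_k$, the number $c$ is not purely imaginary. If it were not real, the functions $e^{(uc+v\bar c)d}$ with integers $u,v\ge0$ and $u+v\le N$ would be $(N+1)(N+2)/2$ independent elements of $H_{Nk}$. That space has dimension at most $Nk+1$, a contradiction for large $N$. So $c$ is real.

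Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ near zero. For every integer $N\ge1$ we have $e^{Ncd}p=P_N(\partial)p$ for some polynomial $P_N$. Integrate this against $\chi(d/a)$, integrate by parts and let $a\to\infty$. Fatou's lemma shows that $M(z)=\E e^{zc\eta}$ is finite at $z=N$, and hence for all $z\ge0$. Integrating \eqref{expode} against $e^{zcd}\chi(d/a)$ then gives
\begin{equation}\label{rec}
M(z+1)=P(-cz)M(z).
\end{equation}
So $P(-cz)$ is positive on $[0,\infty)$. It factors as $b\prod_l(z+a_l)$, with $b>0$ and with the $a_l$ outside $(-\infty,0]$ and closed under conjugation.

Let $M_0>0$ be the right side of \eqref{gamma}. It also satisfies \eqref{rec}, so $y=\log(M/M_0)$ has period one. The function $\log M$ is convex and $(\log M_0)''(z)\to0$ as $z\to\infty$. By periodicity $y''\ge0$ everywhere, so $y$ is constant, and $y(0)=0$. This is the Bohr--Mollerup argument, and it proves \eqref{gamma}.

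Conversely, the normal law is covered by (a). If \eqref{gamma} holds, then so does \eqref{rec} for a polynomial $P$ of degree $j$. It extends to $\operatorname{Re}z\ge0$ by analyticity and continuity. On the imaginary axis it is the Fourier transform of \eqref{expode}, so $e^{cd}\in H_j$. Finally, if $p$ is symmetric then $H_k$ is invariant under reflection. It would contain $e^{-cd}$ along with $e^{cd}$, which excludes the second case.
\end{proof}

Two conclusions follow for the additive class. First, for a scalar parameter and $r\ge4$, \emph{the rate $\rho_n+\varepsilon\delta$ is minimax for the treatment effects, over all $n$, $\varepsilon$ and $\delta$, if and only if the dose model is an exponential family}. In every other model $R_1\lesssim\rho_n+\varepsilon\delta^2$.

Second, for a non-exceptional location model such as the logistic or Student's $t$, we have $R_1\lesssim\rho_n+\varepsilon\delta^K$ for every $K\le r/2$. Suppose that $\wh g$ converges uniformly at rate $n^{-a}$, with $a>0$ arbitrarily small. The randomized trial rate is then attained even if $\varepsilon$ does not tend to zero, so no consistent OR is needed. The shape of the noise need not be known either.

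\begin{Thm}[Unknown dose noise]\label{unknown}
Let $D=g(X)+\eta$, with $\eta$ independent of $X$. Suppose its density $p$ is positive, analytic and not exceptional, and that each derivative of $p$ is bounded. Assume (C2), (C3) and $r\ge2K$. There is an estimator that does not use $p$ and satisfies, over the additive class,
\[\dist(\wh\mu-\mu,H_0)=O_P(\rho_n+\varepsilon\delta^K).\]
\end{Thm}

\begin{proof}
The residual $D-W$ has density $\bar p=\E\,p(\cdot-G)$, whose derivatives obey the same bounds as those of $p$. Estimate it from the first half of the data, using a smooth compactly supported kernel of order $N$ and bandwidth $n^{-1/(2N)}$. On the compact set $I-J$, the derivatives of order below $K$ have bias $O(n^{-1/2})$ and uniform stochastic error $O_P(n^{-1/2+K/(2N)}\sqrt{\log n})$. For $N$ large in terms of $s$ and $K$, both are $o_P(\rho_n)$. We condition on an estimate $\wh p$ for which these errors total at most $\rho_n$.

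Run steps (i)--(v) with working GPS $\wh p(d-W)$ and with $H_0=\dots=H_{K-1}$ equal to the constants. In place of $S_{K-1}(w)$ use
\[\wh S(w)=\operatorname{span}\{\wh p^{\,(j)}(\cdot-w)/\wh p(\cdot-w):j<K\}.\]
We have $\wh p^{\,(j)}=p^{(j)}+O(\delta+\rho_n)$ on $I-J$, and the limiting generators are independent. The kernels of the projections on $\wh S(w)$ are therefore within $O(\delta+\rho_n)$ of those of $\Pi_{K-1}(w)$. So the boundedness used in Lemma \ref{upper} persists. By Theorem \ref{class} and Lemma \ref{structure}(c), the diagonal blocks of $\Gamma$ remain boundedly invertible.

It remains to see that using $\bar p$ in place of $p$ costs nothing. Put $\Delta=|G|+\delta$, and define $A_0,\dots,A_{K-1}$ by the triangular system
\[\sum_{j\le l}A_j\,\frac{\E G^{l-j}}{(l-j)!}=\frac{G^l}{l!}\qquad(l<K).\]
By induction $|A_j|\lesssim\Delta^j$. Taylor's theorem gives, uniformly,
\[(-\partial)^j\bar p=\sum_{l<K-j}\frac{\E G^l}{l!}(-\partial)^{j+l}p+O(\delta^{K-j}).\]
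Multiplying by $A_j$ and summing,
\[\sum_{j<K}A_j(-\partial)^j\bar p=\sum_{l<K}\frac{G^l}{l!}(-\partial)^lp+O(\Delta^K)=p(\cdot-G)+O(\Delta^K).\]
Thus $\Lambda$ is uniformly within $O(\Delta^K+\rho_n)$ of an element of $\wh S(W)$. Hence $\|\Gamma_{K0}\|\lesssim\delta^K+\rho_n$ and $\|\beta_K\|\lesssim\varepsilon\delta^K+\rho_n$, while $\|\beta_0\|\lesssim\varepsilon$. Only the blocks $0$ and $K$ are present, and Lemma \ref{upper} applies with $\omega_k=\varepsilon\delta^k$.
\end{proof}

\subsection{The normal model with unrestricted effect modification}

Now let $D|X\sim\mathcal N(g(X),\sigma^2)$. The space $H_k=S_k(w)$ consists of the polynomials of degree at most $k$. So $R_2$ concerns the curve modulo straight lines, $R_3$ the curve modulo parabolas, and so on. In step (iv) the projections vanish, and $\mathcal V=\mathcal B$. The estimator is simply an inverse GPS weighted regression of $Y-\wh f$ on a polynomial within each stratum.

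We let $\sigma$ be unknown. The working GPS uses a preliminary value $\wh\sigma$, bounded away from zero and infinity, and $\mathcal P$ allows every $\sigma$ with
\[|\sigma^2-\wh\sigma^2|\le C(\delta^2+n^{-1/2})\]
for a fixed $C$. The mean of $(D-W)^2$ in an independent sample has this accuracy in probability.

\begin{Thm}[Minimax rate under a normal GPS]\label{normal}
Assume (C2). For every $r\in[2,\infty]$, every sequence $\varepsilon_0\ge\varepsilon_1\ge\cdots$ and every $k=1,\dots,K$,
\[R_k\asymp\rho_n+\max_{0\le j<k}\ \varepsilon_j\,\delta^{\min(k-j,\ r/2)} .\]
The weighted regression attains these rates simultaneously.
\end{Thm}

\begin{proof}
\emph{Upper bound.} Let $\omega_k$ be the displayed maximum, and put $\omega_0=\omega_1=\varepsilon_0\delta$. The sequence $\omega_k$ is nonincreasing, because $\varepsilon_k\delta\le\varepsilon_{k-1}\delta$. Subadditivity of $l\mapsto\min(l,r/2)$ gives
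\begin{equation}\label{sub}
\delta^{\min(k-j,\,r/2)}\,\omega_j\le\omega_k\qquad(j<k).
\end{equation}

Move $\sigma^2$ by $O(n^{-1/2})$ to a value within $C\delta^2$ of $\wh\sigma^2$, and let $\Lambda^\circ$ be the resulting ratio. Define $\Gamma^\circ$ and $\beta^\circ$ by the last expressions in \eqref{gb} with $\Lambda^\circ$ for $\Lambda$. They differ from $\Gamma$ and $\beta$ by $O(n^{-1/2})$.

Put $\Delta=|G|+\delta$. On $I$ the function $\log\Lambda^\circ$ is quadratic, with value and slope $O(\Delta)$ and second derivative $O(\Delta^2)$. So $\Lambda^\circ=1+O(\Delta)$, and its $l$th derivative is $O(\Delta^l)$. Hence $\Lambda^\circ$ is uniformly within $O(\Delta^l)$ of a polynomial of degree below $l$. It follows that
\begin{equation}\label{poly}
|\langle v,\Lambda^\circ u\rangle|\lesssim\Delta^{k-j}\|u\|\|v\|\qquad(u\in H_j,\ v\perp H_{k-1},\ j<k).
\end{equation}
Since $\Delta$ is bounded and $\|\Delta\|_r\le2\delta$, we have $\|\Delta^l\|_2\lesssim\delta^{\min(l,r/2)}$. Therefore $\Gamma^\circ$ is the identity plus $O(\delta)$, and $\|\Gamma_{kj}^\circ\|\lesssim\delta^{\min(k-j,r/2)}$ for $j<k$.

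Because $\E F_X=0$, we have $\langle v,\beta^\circ\rangle=\E\langle v,(\Lambda^\circ-1)F_X\rangle$. This gives $\|\beta_0^\circ\|\lesssim\omega_0$. For $k\ge1$, take a unit vector $v\in V_k$. Split $F_X$ into its projections on $V_0,\dots,V_{k-2}$ and a remainder. The projection on $V_j$ is orthogonal to $v$ and has root mean square norm at most $\varepsilon_j$. By \eqref{poly} and the Cauchy--Schwarz inequality it contributes $O(\varepsilon_j\delta^{\min(k-j,r/2)})$. The remainder has norm $\dist(F_X,H_{k-2})$ and contributes $O(\varepsilon_{k-1}\delta)$. So $\|\beta_k^\circ\|\lesssim\omega_k$. With \eqref{sub}, Lemma \ref{upper} applies.

\emph{Lower bound.} Take $\sigma=\wh\sigma$. The term $\rho_n$ follows as in Theorem \ref{main}. Fix $j<k$ and let $b(d)=d^j$. Use construction \eqref{parts} with $T(d)=d^{k-j}$, which has order $k-j$, and with $a$ a small multiple of $\varepsilon_j\delta^{k-j}$. Then $bt=ad^k$, and Lemma \ref{lower} gives $R_k\gtrsim\varepsilon_j\delta^{k-j}$.

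For $r<\infty$ we need a second construction. Fix $\gamma>0$ with $J+\gamma\subset J'$, and let $\tau$ be a small multiple of $\delta^r$. Put $g^\circ=W+\gamma B$, where $B\in\{0,1\}$ has odds $\tau\exp\{(\gamma W+\gamma^2/2)/\sigma^2\}$ given $X$. Then $\|g^\circ-W\|_r\le\delta/20$. By Bayes' rule the odds given $(D,X)$ are $\tau e^{\gamma D/\sigma^2}$, which do not involve $X$. For a small $c'>0$, the variable $A=c'\varepsilon_j\tau^{-1/2}B$ meets the conditions of Lemma \ref{lower} with
\[t(d)=c'\varepsilon_j\tau^{1/2}\,\frac{e^{\gamma d/\sigma^2}}{1+\tau e^{\gamma d/\sigma^2}} .\]
The function $d^je^{\gamma d/\sigma^2}$ is not a polynomial, so for small $\tau$ we have $\dist(bt,H_{k-1})\gtrsim\varepsilon_j\delta^{r/2}$. The larger of the two bounds is the one required.
\end{proof}

For example, with $r\ge4$ the nonlinear part of the curve has minimax error
\[\rho_n+\varepsilon_0\delta^2+\varepsilon_1\delta .\]
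The ordinary product applies only to the error in effect modification. The error in the baseline outcome is damped by $\delta^2$, so in the additive class $\delta^2\lesssim\rho_n$ suffices with no consistent OR. The theorem also shows that $2k$ moments of $G$ are exactly what the exponent $k$ requires. With only a mean square guarantee, every $R_k$ is of order $\rho_n+\varepsilon_0\delta$.

Suppose next that $\mu$ is known to be a polynomial of degree at most $M$, the working model of \citet{GMS}. Take $K=M$ and let $\mathcal B=H_M$, so that there is one stratum. There is no approximation error, and the upper bound holds with $n^{-1/2}$ for $\rho_n$. The first lower bound construction uses only polynomials of degree at most $k$, and the term $n^{-1/2}$ is the usual parametric bound. For $k\le M$ and $r\ge2k$, the Taylor coefficients of order $k$ and above therefore have minimax error $n^{-1/2}+\varepsilon\delta^k$ in the additive class.

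\subsection{Comparison with existing robust approaches}

\citet{KMMS} and \citet{CL} bound the bias of DR dose-response estimators by a product of two errors, without a parametric dose model. \citet{BK} improve on the product with higher-order influence functions, which draw on smoothness in the covariates. Our gain comes from the dose model instead. Taking a worst case over a neighbourhood of fixed preliminary estimates is the structure-agnostic formulation of \citet{BKW}. Within it, \citet{JS} show that the product rate is optimal for a binary treatment. The random signs on small cells used in that literature are the model for the random labels in Lemma \ref{lower}. \citet{Gu} and \citet{HS} refine the formulation by separating approximation error from stochastic error.

The closest work concerns a response that is linear in the dose. \citet{MSZ} show that second-order orthogonal moments for the slope exist if and only if the dose noise is not normal. \citet{JMS} show that the product rate is optimal for the slope under normal noise. Under independent non-normal noise they obtain higher orders from cumulants of the fitted residuals, and the use of $\bar p$ in Theorem \ref{unknown} adapts that idea. Our results treat nonparametric curves and general analytic dose models, and give matching lower bounds at every order. They show that the division into normal and non-normal noise is special to the slope. Normal noise permits every higher order for the rest of the curve, while log-gamma noise imposes the product rate on an exponential component.

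Projecting an estimating function away from higher derivatives of a likelihood is an established device for nuisance parameters \citep{WL,BJW}. Equation \eqref{ee} is in the spirit of the estimating equations of \citet{RMN}. In the normal case it is a weighted regression of the kind studied by \citet{Zhang}, so there the contribution is the analysis. To our knowledge, the characterization through \eqref{eigen}, the classification of dose models and the minimax rates of order $k\ge2$ are new.

\section{The simulation design revisited}

We report no new simulations, since the design behind \eqref{table} can be worked out exactly. In it $(X_1,X_2,D)$ is jointly normal, with $\E X_2=8$ and $\E D=16$. The OR is additive and contains $2X_2-X_2^2/2$. Both working models omit $X_2$, so the working GPS converges to the density of $D$ given $X_1$. The weighted regression then estimates $\E\{\E(Y|D=d,X_1)\}$.

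Let $\lambda$ be the coefficient of $D$ in the regression of $X_2$ on $(D,X_1)$. It is of the order of $\delta$. Condition on $D=d$ and $X_1$, and average over the marginal law of $X_1$. Then $X_2$ has mean $8+\lambda(d-16)$ and a variance free of $d$. The bias is therefore
\[\text{constant}-6\lambda(d-16)-\tfrac12\lambda^2(d-16)^2 .\]
Its slope is of first order in $\lambda$ and its curvature is of second order, as in Theorem \ref{normal}.

The strata in \eqref{table} are two dose units apart. Their biases have slope $-0.16$, which corresponds to $\lambda\approx0.027$ and a second difference of about $-0.003$. The observed second differences are $0.022$, $-0.009$ and $0.010$. These are of the size of the Monte Carlo error, while the second difference of the true curve is $-1$. The augmented regression of \citet{GMS} is not identical to \eqref{ee}, so this agreement is only an illustration.

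\section{Conclusions}

The robustness of a dose-response estimate varies across components of the curve, and the dose model determines it through the eigenvalue equation \eqref{eigen}. We have given one linear system of estimating equations that attains all the resulting orders up to any chosen $K$, and we have shown that those orders cannot be improved. Under a normal GPS and additive confounding, each further Taylor coefficient gains one power of the error in the dose regression. Under non-exceptional location noise, the whole curve of treatment effects is robust to every order.

Several limits should be kept in view. Theorems \ref{main} and \ref{unknown} require the additive class, and the optimal treatment of effect modification outside the normal model is not settled here. The constants depend on the dose model and are not claimed to be uniform near an exceptional law. The lower bounds restrict the outcome error only through its conditional mean and variance. Confidence bands that exploit the higher orders, and a data-driven choice of $K$, are left for further work.

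\begin{thebibliography}{99}
\bibitem[Balakrishnan et al.(2023)]{BKW} Balakrishnan, S., E. H. Kennedy, and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem[Bonhomme et al.(2024)]{BJW} Bonhomme, S., K. Jochmans, and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.
\bibitem[Bonvini and Kennedy(2022)]{BK} Bonvini, M. and E. H. Kennedy (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825, revised 2026.
\bibitem[Colangelo and Lee(2020)]{CL} Colangelo, K. and Y.-Y. Lee (2020). Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036.
\bibitem[Graham et al.(2015)]{GMS} Graham, D. J., E. J. McCoy, and D. A. Stephens (2015). Doubly robust dose-response estimation for continuous treatments via generalized propensity score augmented outcome regression. arXiv:1506.04991.
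\bibitem[Gu et al.(2026)]{Gu} Gu, Y., Q. Yin, T. Cai, and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\bibitem[Hirano and Imbens(2004)]{HI} Hirano, K. and G. W. Imbens (2004). The propensity score with continuous treatments. In \emph{Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives}, 73--84. Wiley.
\bibitem[Hu and Simchi-Levi(2026)]{HS} Hu, H. and D. Simchi-Levi (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\bibitem[Janson(2010)]{Janson} Janson, S. (2010). Moments of Gamma type and the Brownian supremum process area. \emph{Probability Surveys} 7, 1--52.
\bibitem[Jin et al.(2025)]{JMS} Jin, J., L. Mackey, and V. Syrgkanis (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\bibitem[Jin and Syrgkanis(2024)]{JS} Jin, J. and V. Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
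\bibitem[Kennedy et al.(2017)]{KMMS} Kennedy, E. H., Z. Ma, M. D. McHugh, and D. S. Small (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{Journal of the Royal Statistical Society B} 79, 1229--1245.
\bibitem[Mackey et al.(2018)]{MSZ} Mackey, L., V. Syrgkanis, and I. Zadik (2018). Orthogonal machine learning: power and limitations. \emph{Proceedings of the 35th International Conference on Machine Learning}.
\bibitem[Marcinkiewicz(1939)]{Mar} Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Mathematische Zeitschrift} 44, 612--618.
\bibitem[Robins et al.(1992)]{RMN} Robins, J. M., S. D. Mark, and W. K. Newey (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics} 48, 479--495.
\bibitem[Tropp(2012)]{Tropp} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.
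\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Waterman and Lindsay(1996)]{WL} Waterman, R. P. and B. G. Lindsay (1996). Projected score methods for approximating conditional scores. \emph{Biometrika} 83, 1--13.
\bibitem[Zhang et al.(2016)]{Zhang} Zhang, Z., J. Zhou, W. Cao, and J. Zhang (2016). Causal inference with a quantitative exposure. \emph{Statistical Methods in Medical Research} 25, 315--335.
\end{thebibliography}

\end{document}
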